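# A Short Convergence Proof for the Prismatic Algorithm in D.C. Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prismatic algorithm of Horst, Phong, Thoai and de Vries uses linear programs to minimize a difference of two finite convex functions over a compact convex set. Their convergence theorem says that, in an infinite run with exhaustive subdivision, the points associated with the lower bounds accumulate only at global solutions of the epigraph form of the problem. We give a short, self-contained proof under the original hypotheses. It compares each selected prism with its parent, and it needs neither supporting hyperplanes for the bounds nor an estimate of subgradients.

**Key words.** Global optimization, d.c. programming, prismatic algorithm, branch and bound, cutting planes, convergence

## 1. Introduction

This note concerns the d.c. problem

$$\text{glob min}\,(f(x)-g(x))\quad\text{s.t. } h_i(x)\le 0\quad(i=1,\dots,J),\tag{P}$$

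in which $f,g,h_i:\mathbb R^n\to\mathbb R$ are convex, and hence continuous. Put $h=\max_i h_i$. Our standing assumptions are that $D=\{x:h(x)\le0\}$ is compact and that one of its points is known. The functions need not be differentiable, and $D$ may have empty interior. With one more variable, (P) becomes the concave problem

$$\text{glob min}\ F(x,t):=t-g(x)\quad\text{s.t. }(x,t)\in\tilde D:=\{(x,t):x\in D,\ f(x)\le t\}.\tag{CP}$$

Two classical tools for such problems are simplicial branch and bound (Horst (1976)) and outer approximation by cutting planes, which goes back to Cheney and Goldstein (1959) and Kelley (1960). Both are treated in Horst and Tuy (1990). Horst, Phong, Thoai and de Vries (1991), cited below as H–P–T–V, combined them in an algorithm that partitions the space into prisms. Their Theorem 1 states that, if the subdivision is exhaustive and the algorithm does not stop, then the points associated with its lower bounds accumulate only at optimal solutions of (CP).

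Kawahara and Washio (2011) adapted the algorithm to submodular functions and kept its geometric derivation of the bounds. Pirani and Ulus (2025) and Pirani (2026) analyse a related cutting plane method. That method minimizes a nonconvex model globally at every step, so their results do not cover the prismatic algorithm. The argument of H–P–T–V is the only proof of their theorem known to us.

That argument has four parts. A lemma on parallel supporting hyperplanes justifies the bounds. From a convergent subsequence of iterates, a further subsequence with nested prisms is extracted. The hyperplanes are then used to identify its limit with a limit of the points at which cuts are made. Finally, feasibility follows from a double passage to the limit and the local boundedness of subgradients (Rockafellar (1970)).

Our aim is a simpler proof of the same theorem. We keep the plan of H–P–T–V of deducing feasibility from the points at which cuts are made. We replace their second and third parts by one comparison between a prism and its parent, inequality (5), together with the fact that the selected simplices become small. Their first and fourth parts shrink to a few lines each and use only convexity and continuity.

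We do not claim the statements of our three lemmas as new. Lemma 1 is an instance of the infinity lemma of König (1927). Lemma 2 records standard properties of affine interpolation on a simplex (cf. Falk and Hoffman (1976), Horst (1976)). Lemma 3 is the classical convergence property of Kelley's cuts. We prove it by applying the subgradient inequality at a reflected point, instead of first using that inequality to bound the subgradients.

Section 2 explains the idea, and Section 3 proves the lemmas. Section 4 states the algorithm and proves the theorem. The examples in Section 5 show why we avoid two steps of the original argument.

## 2. Outline of the Method

Iteration $k$ selects a prism with least lower bound $\beta_k$ and produces two points in it. The point $w^k$ has objective value $\beta_k$. The point $z^k$ solves a linear program and is cut off if it is infeasible.

An accumulation point $w$ of $\{w^k\}$ has a value no greater than the optimum, while accumulation points of $\{z^k\}$ are feasible. So it is enough to approach $w$ by points $z^j$. We take for $j$ the iteration that created the prism selected at iteration $k$. The value of the linear program solved by $z^j$ then lies between $\beta_j$ and $\beta_k$, two terms of one convergent sequence. Since $z^j$ and $w^k$ also lie in the same thin prism, they have the same limit.

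## 3. Basic Operations

### 3.1. SUBDIVISION OF PRISMS

The prism over an $n$-simplex $S\subset\mathbb R^n$ is $T(S)=S\times\mathbb R$. The process starts from $T_0=T(S_0)$, where $S_0\supset D$. To *subdivide* $T(S)$ is to partition $S$ into finitely many $n$-simplices and to replace $T(S)$ by the prisms over them. We call the new simplices and prisms the *children* of the old ones.

DEFINITION 1. The process is *exhaustive* if the simplices in any infinite nested sequence that it generates have exactly one common point. Equivalently, the prisms over them intersect in a vertical line.

LEMMA 1. *For each $\varepsilon>0$, an exhaustive process generates only finitely many simplices of diameter at least $\varepsilon$.*

*Proof.* Call such simplices large. A simplex with infinitely many large descendants is itself large, and it has a child with infinitely many large descendants. If the lemma failed, we could therefore start from $S_0$ and build an infinite nested sequence of large simplices. But nested compact sets with just one common point have diameters tending to zero. □

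### 3.2. LOWER BOUNDS

Let $g_S$ be the affine function that agrees with $g$ at the vertices of $S$. For $T=T(S)$ and a polyhedron $P\subset\mathbb R^n\times\mathbb R$ on which $t$ is bounded below, let $\mathrm{LP}(T,P)$ be the linear program

$$m(T,P)=\min\{t-g_S(x):(x,t)\in T\cap P\}.\tag{1}$$

The minimum is attained unless $T\cap P=\emptyset$, in which case $m(T,P)=+\infty$.

LEMMA 2. (a) *$m(T,P)\le F$ on $T\cap P$.*

(b) *If $T'=T(S')\subset T$ and $P'\subset P$, then $m(T,P)\le m(T',P')$.*

*Proof.* Convexity gives $g\le g_S$ on $S$, and (a) follows. In particular $g_{S'}\le g_S$ at the vertices of $S'$, hence on all of $S'$, and (b) follows. □

### 3.3. OUTER APPROXIMATION

Put $\tilde h(x,t)=\max\{h(x),f(x)-t\}$ and $\varphi=\max\{0,\tilde h\}$. The function $\varphi$ is continuous and nonnegative, and its zero set is $\tilde D$.

Let $P_0\supset\tilde D$ be a polyhedron on which $t$ is bounded below. A *cut* at a point $z^k\in P_k$ produces

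$$P_{k+1}=\{u\in P_k:l_k(u)\le0\}.\tag{2}$$

Here $l_k=0$ if $z^k\in\tilde D$. Otherwise

$$l_k(u)=\tilde h(z^k)+s_k^T(u-z^k),\tag{3}$$

where $s_k$ is any subgradient of $\tilde h$ at $z^k$. In both cases $l_k$ is affine and

$$l_k\le\varphi\ \text{ on }\mathbb R^{n+1},\qquad l_k(z^k)=\varphi(z^k).\tag{4}$$

In particular, every $P_k$ contains $\tilde D$.

LEMMA 3. *Every accumulation point $w$ of $\{z^k\}$ belongs to $\tilde D$.*

*Proof.* The sets $P_k$ are closed and decreasing, so $w$ lies in all of them. Hence $l_k(w)\le0$. As $z^k$ is the midpoint of $w$ and $2z^k-w$, (4) gives

$$2\varphi(z^k)=l_k(w)+l_k(2z^k-w)\le\varphi(2z^k-w).$$

Along a subsequence with $z^k\to w$ this yields $2\varphi(w)\le\varphi(w)$, so $\varphi(w)=0$. □

## 4. The Algorithm

We state the algorithm of H–P–T–V in the above notation. The variable $\alpha$ holds the least value of $F$ at the feasible points recorded so far, so it never increases. A prism is *active* from its creation until it is subdivided or deleted.

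*Initialization*

Choose $T_0$ and $P_0$, and subdivide $T_0$. Record the feasible points known in advance and the points $(v,f(v))$ for all vertices $v\in D$ of the partition. Give each child $T$ the bound $\beta(T)=m(T,P_0)$, and delete it if $\beta(T)>\alpha$.

*Iteration $k$ $(k=0,1,2,\dots)$*

**k.1.** Delete the active prisms with $\beta(T)\ge\alpha$. Stop if none remains.

**k.2.** Select an active prism $T_k^*=T(S_k^*)$ with least bound, and call this bound $\beta_k$. Take $w^k=(\bar v^k,\bar t_k)\in T_k^*$ with $F(w^k)=\beta_k$, and stop if $w^k\in\tilde D$. Otherwise obtain $P_{k+1}$ by a cut at an optimal solution $z^k$ of $\mathrm{LP}(T_k^*,P_k)$. If that program is infeasible, omit $z^k$ and put $P_{k+1}=P_k$.

**k.3.** Subdivide $T_k^*$, and record $(v,f(v))$ for each new vertex $v\in D$.

**k.4.** Give each child $T$ the bound $\beta(T)=m(T,P_{k+1})$, and delete it if $\beta(T)>\alpha$.

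**k.5.** Record the feasible points met in Step k.4.

REMARK. Every infinite run of the original algorithm is a run of this one. H–P–T–V maximize $\sum_i\lambda_i(g(v^i)+\mu)-t$ over $T\cap P$, where the $\lambda_i$ are the barycentric coordinates of $x$ with respect to the vertices $v^i$ of $S$. Their level $\mu$ equals $\alpha$, because the feasible vertices have already been recorded. This objective is $\alpha-(t-g_S(x))$, and their objective (23) differs from it by a constant. So the solutions are those of (1), and their optimal value is $c^*=\alpha-m(T,P)$.

Their deletion rules (infeasibility, or $c^*<0$) thus amount to $m(T,P)>\alpha$, and their bound (27) for a surviving prism is $\alpha-c^*=m(T,P)$. The maximum with the parent's bound in their (40) changes nothing, by Lemma 2(b). Finally, they take $\bar v^k$ to be a vertex and presuppose that $z^k$ exists. We require neither.

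THEOREM 1. *Under the assumptions of Section 1, let the subdivision be exhaustive and suppose that the algorithm never stops. Then each accumulation point of $\{(\bar v^k,\bar t_k)\}$ is a global solution of* (CP).

*Proof.* The bound $\beta_j$ was computed with a polyhedron containing $P_j$. So, by Lemma 2(b), every child $T$ of $T_j^*$ satisfies

$$\beta_j\le m(T_j^*,P_j)\le\beta(T).\tag{5}$$

At Step k.2, the active and the deleted prisms together cover $\tilde D$. The least of their bounds is $\beta_k$, since a deleted prism has $\beta(T)\ge\alpha>\beta_k$. Hence $\beta_k\le F$ on $\tilde D$ by Lemma 2(a), and $\beta_k\le\beta_{k+1}$ by (5).

Let $w^k\to w=(\tilde x,\tilde t)$ as $k\to\infty$ in an infinite index set $K$. Since $F(w^k)=\beta_k$, the whole monotone sequence $\{\beta_k\}$ converges to $F(w)$. Thus $F(w)\le F$ on $\tilde D$, and it remains to show that $w\in\tilde D$.

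Each subdivision creates finitely many prisms. Therefore, for large $k$, the prism $T_k^*$ is a child of some $T_j^*$, and $j=j(k)\to\infty$. Let $k\to\infty$ in $K$. By (5),

$$\beta_j\le m(T_j^*,P_j)\le\beta_k,$$

so $z^j=(\xi^j,\tau_j)$ exists and $m(T_j^*,P_j)\to F(w)$. The simplex $S_j^*$ contains $\bar v^k$, and its diameter tends to zero by Lemma 1. Hence its vertices and $\xi^j$ tend to $\tilde x$. Since $g_{S_j^*}(\xi^j)$ is a convex combination of the values of $g$ at these vertices,

$$\tau_j=g_{S_j^*}(\xi^j)+m(T_j^*,P_j)\longrightarrow g(\tilde x)+F(w)=\tilde t.$$

Thus $z^j\to w$, and $w\in\tilde D$ by Lemma 3. □

## 5. Illustrative Examples

The examples are not needed for the proof. They show that two steps of the original argument need further justification when its algorithm is followed literally. Both use bisection and the data

$$n=1,\quad f(x)=g(x)=x^2,\quad h(x)=\max\{-x,x-1\},\quad S_0=[0,1],\quad P_0=[0,1]\times[0,\infty).$$

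The optimal value is $0$, and $\alpha=0$ once the first vertices are recorded. For $S=[a,b]$ we have $g_S(x)=(a+b)x-ab$.

EXAMPLE 1. *A convergent subsequence of $\{w^k\}$ need not have a further subsequence with nested prisms.*

Evaluating the objective of (1) at the feasible point $(c,c^2)$, where $c=(a+b)/2$, gives

$$\beta(T([a,b]))\le-(b-a)^2/4<0.$$

So no prism is deleted, no $w^k$ is feasible, and the run is infinite. The sequence $\{w^k\}$ is bounded because $\beta_0\le\beta_k<0$, and Theorem 1 then gives $\beta_k\to0$. As every prism has a negative bound, every prism is eventually selected.

Consider the iterations that select the intervals $[2^{-q},2^{1-q}]$, $q=1,2,\dots$. Along them $w^k\to(0,0)$, but none of these intervals contains another.

EXAMPLE 2. *The points $w^k$ and $z^k$ need not lie on the same level hyperplane of $t-g_{S_k^*}(x)$, even when $\bar v^k$ is a vertex.*

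The initial intervals $[0,\frac12]$ and $[\frac12,1]$ have bounds $-\frac14$ and $-1$.

*Iteration 0* selects $[\frac12,1]$. The cut at $z^0=(1,0)$ is $t\ge2x-1$. The children $[\frac12,\frac34]$ and $[\frac34,1]$ receive the bounds $-\frac14$ and $-\frac1{16}$.

*Iteration 1* may select $[0,\frac12]$. The cut at $z^1=(\frac12,0)$ is $t\ge x-\frac14$, and both children receive the bound $-\frac1{16}$.

*Iteration 2* then selects $S=[\frac12,\frac34]$, whose bound $\beta_2=-\frac14$ was computed before the last cut. Now $z^2=(\frac34,\frac12)$. The function $t-g_S(x)$ equals $-\frac14$ at $w^2$ and $-\frac1{16}$ at $z^2$.

So the first inequality in (5) can be strict. The proof of Theorem 1 allows for this, because it bounds $m(T_j^*,P_j)$ from above by the later value $\beta_k$.
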